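# Temporal Difference Learning Is Not Instance-Optimal under On-Policy i.i.d. Sampling: the Exact Bound and an Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

## Annotation

Temporal difference (TD) learning with linear features is commonly analysed on independent transitions started from the stationary distribution, and its limiting covariance is regarded as the best possible. We show that in this model it is not. For finite irreducible Markov reward processes we determine the exact local asymptotic minimax covariance. In the tabular case with rewards determined by the current state, TD is strictly suboptimal whenever its limiting covariance is nonzero. The largest factor it can lose there on a given chain is one plus the maximal integrated autocorrelation time. We attain the optimum by attaching a scalar weight to each recentering sample of variance-reduced TD, and prove a finite-sample bound with instance-independent parameters. For bounded rewards and well-conditioned Lipschitz features of one slowly moving scalar, the dependence of the mean squared error on the horizon improves from cubic to quadratic. Finally, we give a family of instances on which any first-order gain requires a number of samples proportional to the number of states.

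## Keywords

Temporal Difference Learning, Policy Evaluation, Control Variables, Local Minimax Optimality

## 1 Introduction

Policy evaluation is the task of estimating the discounted reward collected by a fixed policy. Once the policy is fixed, the environment is a Markov reward process with a state space $\mathcal S$ of size $D\ge2$, a transition matrix $P$, a vector of mean rewards $\bar r$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ for the horizon and $\mu$ for the stationary distribution. The value function solves $v=\bar r+\gamma Pv$. Given features $\psi:\mathcal S\to\mathbb R^d$, TD methods approximate $v(s)$ by $\psi(s)^\top\theta_*$, where

$$\mathbb E\big[\psi(s)\big(\psi(s)^\top\theta_*-r-\gamma\psi(s')^\top\theta_*\big)\big]=0,\qquad s\sim\mu,\quad s'\sim P(s,\cdot).\tag{1}$$

In the on-policy i.i.d. model one observes $T$ independent transitions $(s,r,s')$ distributed as in (1). Averaged TD(0) with slowly decreasing steps and least-squares TD are then asymptotically normal with the same covariance $\Sigma_\infty$. Li, Lan and Pananjady [10] proved a local minimax lower bound given by $\Sigma_\infty$ and designed variance-reduced TD (VRTD) methods to match it. Horbach [5] analysed TD(0) and VRTD in the on-policy i.i.d. model and asked whether optimal performance can be implemented there.

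Our starting point is that the lower and upper bounds concern different models. The lower bound of [10] is correct, but it perturbs the sampling distribution and the transition matrix independently. The upper bounds assume $\mu P=\mu$. This assumption carries information: it says that

$$\mathbb E[h(s)-h(s')]=0\quad\text{for every function }h.\tag{2}$$

Every such difference is therefore a control variable, and TD methods use none of them. We determine what this omission costs and how to repair it. Throughout, the chain is finite and irreducible and the states are observed.

- **The exact bound.** The local asymptotic minimax covariance of the on-policy i.i.d. model is an explicit matrix $\Sigma_{\rm on}\preceq\Sigma_\infty$ (Theorem 1).
- **The loss of TD.** For tabular features and rewards determined by the current state, $\Sigma_{\rm on}\neq\Sigma_\infty$ unless both vanish. We find the exact worst-case variance ratio for every chain (Theorem 2). The ratio of mean squared errors is unbounded for every fixed $\gamma$. On the two-state benchmark of [5, 10] it tends to $10$ as $\gamma\to1$ (Section 4.5).
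- **An optimal algorithm.** A weighted version of VRTD attains $\Sigma_{\rm on}$ with $O(d)$ operations per sample, $O(d+D)$ memory and parameters depending only on $T$. Its finite-sample bound holds after $\widetilde O(H^2/\lambda)$ samples, where $\lambda$ is the smallest eigenvalue of the feature covariance. From then on its leading term exceeds that of TD by at most a factor $1+o(1)$, however large $D$ is (Theorem 3, Corollary 1).
- **A better power of the horizon.** Suppose that rewards are bounded and that the features are Lipschitz functions of a scalar moving by at most $\sqrt{1-\gamma}$ per step. For fixed Lipschitz constant and $\lambda$, our mean squared error after the same burn-in is $O(H^2/T)$. The asymptotic error of TD can be of order $H^3/T$ (Theorem 4).
- **When the gain begins.** On an explicit family of instances with $\Sigma_{\rm on}=0$, no estimator improves on the average TD risk to first order while $1\ll T\ll D$. For $T\gg D$ and after burn-in, ours improves on it by a factor of order at least $T/D$ (Theorem 5).

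## 2 Literature review

TD learning is due to Sutton [18], and its convergence with linear features to Tsitsiklis and Van Roy [19]. The covariance $\Sigma_\infty$ comes from the averaging theorem of Polyak and Juditsky [15]. Finite-time bounds in the on-policy i.i.d. model appear, among other places, in [1, 5, 8, 9, 11, 17]. Step sizes that do not depend on the instance are studied in [8, 9, 17].

Instance-dependent optimality was studied by Khamaru et al. [6] for a generative model and by Li, Lan and Pananjady [10] for linear features. In a generative model the starting states are chosen by design, so (2) is unavailable and our results do not affect [6]. They also do not contradict worst-case lower bounds such as that of [11].

Several ideas used here are classical. Projecting an influence function away from moment constraints is standard semiparametric theory [20]. Peng and Schick [14] carried it out for linear functionals of a bivariate law with equal marginals, and the lower bound in Theorem 1 applies the same principle to (1). Control variables built from stationarity are well known in steady-state simulation [4]. Least-squares control variables can be written as sample weights that do not depend on the integrand [16], and recursively constructed weights are used for decorrelation in [3]. Our analysis of the weights uses the loss bound for the Widrow–Hoff rule from [2].

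Within reinforcement learning, the closest idea is the mean-adjusted TD method of Liu and Olshevsky [12]. It uses one consequence of stationarity, $\mu^\top v=H\mu^\top\bar r$, to re-estimate the mean of the value function. Pan and Schölkopf [13] study control variables associated with actions. Kobeissi and Bach [7] reduce the variance of TD for small time steps by using the drift of the dynamics, which our method does not need. We are not aware of earlier work that identifies or attains the local minimax risk of the on-policy i.i.d. model.

## 3 Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_W^2=x^\top Wx$ for $W\succeq0$, and $e_s$ for a standard basis vector. For a transition $z=(s,r,s')$ and a scalar, vector or matrix function $h$ on $\mathcal S$, put

$$\nabla h(z)=h(s)-h(s').$$

A law of transitions is *balanced* if $s$ and $s'$ have the same distribution. Equivalently, the law of $s$ is stationary. The notation $\widetilde O$ hides powers of $\log T$.

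## 4 Main results

### 4.1 The optimal covariance

We use the sampling and feature assumptions of [5, 17], written for a Markov reward process.

**TD1.** *The observations $Z_t=(s_t,r_t,s'_t)$ are i.i.d. with law $Q$ on a finite set $\mathcal Z$. The transition matrix $P$ is irreducible, and the law $\mu$ of $s_t$ is its stationary distribution.*

**TD2.** *The features satisfy $\|\psi(s)\|\le1$, and $\Sigma_\psi=\mathbb E[\psi(s)\psi(s)^\top]$ has smallest eigenvalue $\lambda>0$.*

Define

$$A(z)=\psi(s)\{\psi(s)-\gamma\psi(s')\}^\top,\qquad b(z)=r\psi(s),$$

with means $\bar A$ and $\bar b$, and let $\theta_*=\bar A^{-1}\bar b$. Put

$$\varepsilon(z)=A(z)\theta_*-b(z),\qquad f(z)=-\bar A^{-1}\varepsilon(z),\qquad\Sigma_\infty=\mathbb E[ff^\top].$$

Let $\nabla h_*$ be the coordinatewise orthogonal projection of $f$ onto the subspace $\{\nabla h\}$ of $L^2(Q)$, and set

$$\Sigma_{\rm on}=\mathbb E\big[(f-\nabla h_*)(f-\nabla h_*)^\top\big]=\Sigma_\infty-\mathbb E\big[\nabla h_*\nabla h_*^\top\big].\tag{3}$$

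If $P^*$ is the time reversal of $P$, the normal equations for $h_*$ read

$$(2I-P-P^*)h_*(x)=\mathbb E[f\mid s=x]-\mathbb E[f\mid s'=x].$$

Thus $\Sigma_{\rm on}=\Sigma_\infty$ exactly when $\mathbb E[\varepsilon\mid s=x]=\mathbb E[\varepsilon\mid s'=x]$ for every state $x$.

We measure errors in $\|\cdot\|_\psi=\|\cdot\|_{\Sigma_\psi}$, which is the $L^2(\mu)$ distance between value approximations. The two risks to be compared are

$$R_\infty=\operatorname{Tr}(\Sigma_\psi\Sigma_\infty),\qquad R_{\rm on}=\operatorname{Tr}(\Sigma_\psi\Sigma_{\rm on}).$$

**Theorem 1.** *Assume TD1 and TD2, and let $W\succeq0$. For an estimator $\hat\theta_T$ based on $T$ observations, put*

$$\mathcal M_{T,c}=\sup_{Q'}\;T\,\mathbb E_{Q'}\|\hat\theta_T-\theta_*(Q')\|_W^2,$$

*where $Q'$ ranges over balanced laws on $\mathcal Z$ with $\|Q'-Q\|_1\le c/\sqrt T$.*

*(i) Every sequence of estimators satisfies $\lim_{c\to\infty}\liminf_{T\to\infty}\mathcal M_{T,c}\ge\operatorname{Tr}(W\Sigma_{\rm on})$.*

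*(ii) Algorithm 1 below, with parameters depending only on $T$, satisfies $\limsup_{T\to\infty}\mathcal M_{T,c}\le\operatorname{Tr}(W\Sigma_{\rm on})$ for every $c$.*

*Proof of (i).* We may assume $\Sigma_{\rm on}\ne0$. Let $g=(g_1,\dots,g_p)^\top$ be an orthonormal basis of the span in $L^2(Q)$ of the coordinates of $f-\nabla h_*$. Each $g_j$ has mean zero and is orthogonal to every $\nabla h$. Hence $Q_t=(1+t^\top g)Q$ is a balanced probability law for small $t\in\mathbb R^p$, and $\|Q_t-Q\|_1\le\|t\|$.

This family is smooth with fixed finite support, and its Fisher information at zero is the identity. Differentiating $\mathbb E_{Q_t}[A(Z)\theta_*(Q_t)-b(Z)]=0$ shows that the derivative of $\theta_*(Q_t)$ at zero is

$$J=\mathbb E[fg^\top]=\mathbb E[(f-\nabla h_*)g^\top].$$

Therefore $f-\nabla h_*=Jg$ and $JJ^\top=\Sigma_{\rm on}$.

We apply the local asymptotic minimax theorem [20, Theorem 8.11]. For a family differentiable in quadratic mean with identity information, a target with derivative $J$, and a nonnegative loss $\ell$ with convex symmetric sublevel sets, it gives

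$$\sup_{U\text{ finite}}\ \liminf_{T\to\infty}\ \max_{u\in U}\mathbb E_{Q_{u/\sqrt T}}\,\ell\big(\sqrt T(\hat\theta_T-\theta_*(Q_{u/\sqrt T}))\big)\ge\int\ell\,d\mathcal N(0,JJ^\top).$$

Take $\ell=\|\cdot\|_W^2$. ∎

Part (ii) is proved in Section 4.2. We first quantify the gap. Define

$$\kappa=\max_{h\text{ nonconstant}}\frac{\mathbb E(h(s)-h(s'))^2}{\mathbb E(h(s)-Ph(s))^2},$$

and let $\Sigma_{\rm tr}=\lim_T T^{-1}\operatorname{Cov}(\sum_{t\le T}f(Z_t))$, where now the $Z_t$ are consecutive transitions of one stationary trajectory. This is the limiting covariance of least-squares TD on a trajectory.

**Theorem 2.** *Assume TD1 and TD2.*

*(i) For arbitrary features, $\kappa^{-1}\Sigma_{\rm tr}\preceq\Sigma_{\rm on}\preceq\Sigma_{\rm tr}$. If $v$ lies in the span of the features, then $\Sigma_{\rm tr}=\Sigma_\infty$.*

*In (ii) and (iii), let $\psi(s)=e_s$ and let the reward be a function of $s$.*

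*(ii) If $\Sigma_\infty\ne0$, then $R_{\rm on}<R_\infty$.*

*(iii) For every nondeterministic $P$ and every $\gamma$, there is a reward function with*

$$\mu^\top\Sigma_\infty\mu=\kappa\,\mu^\top\Sigma_{\rm on}\mu>0.$$

*These rewards can be chosen so that $R_\infty/R_{\rm on}\to\kappa$ as $\gamma\to1$.*

*Proof.* (i) By irreducibility and $\mathbb Ef=0$, there is $h_0$ with $h_0-Ph_0=\mathbb E[f\mid s=\cdot\,]$. Then $m=f-\nabla h_0$ satisfies $\mathbb E[m\mid s]=0$. Along a trajectory, the terms $m(Z_t)$ are martingale differences and the terms $\nabla h_0(Z_t)$ telescope. Hence $\Sigma_{\rm tr}=\mathbb E[mm^\top]$.

For $u\in\mathbb R^d$, the number $u^\top\Sigma_{\rm on}u$ is the squared distance from $u^\top m$ to $\{\nabla h\}$. This gives the upper bound. For the lower bound, use the orthogonal decomposition

$$\nabla h=\{h(s)-Ph(s)\}+\{Ph(s)-h(s')\}.\tag{4}$$

The first term is orthogonal to $u^\top m$. The second has squared norm at most $(1-1/\kappa)\mathbb E(\nabla h)^2$. By Cauchy–Schwarz, the projection of $u^\top m$ onto $\{\nabla h\}$ has squared norm at most $(1-1/\kappa)\mathbb E(u^\top m)^2$, as required. If $v$ lies in the span of the features, then $\mathbb E[f\mid s]=0$ and we may take $h_0=0$.

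(ii) Here $\theta_*=v$ and $\bar A=\operatorname{diag}(\mu)(I-\gamma P)$. With $m_v=v(s')-Pv(s)$ we have

$$f=\gamma\bar A^{-1}e_s\,m_v,\qquad\mu^\top f=\gamma H\,m_v.\tag{5}$$

If $\Sigma_\infty\ne0$, then $\mathbb Em_v^2>0$. By (4), $\mathbb E[m_v\nabla v]=-\mathbb Em_v^2$. Projecting onto $\nabla v$ alone gives

$$\frac{\mu^\top\Sigma_{\rm on}\mu}{\mu^\top\Sigma_\infty\mu}\le1-\frac{\mathbb Em_v^2}{\mathbb E(\nabla v)^2}=\frac{\mathbb E(v(s)-Pv(s))^2}{\mathbb E(\nabla v)^2}<1.\tag{6}$$

So $\Sigma_\infty-\Sigma_{\rm on}$ is positive semidefinite and nonzero, and $R_{\rm on}<R_\infty$.

(iii) Since $P$ is nondeterministic, (4) gives $\kappa>1$. Let $v$ attain the maximum defining $\kappa$, and take the reward $(I-\gamma P)v$. Then $\mathbb Em_v^2>0$. The ratio in (6) is at most $1/\kappa$, and by (i) it equals $1/\kappa$.

As $\gamma\to1$, we have $(1-\gamma)(I-\gamma P)^{-1}\to\mathbf1\mu^\top$, so $(1-\gamma)f\to\mathbf1m_v$. Therefore $(1-\gamma)^2R_\infty\to\mathbb Em_v^2$ and $(1-\gamma)^2R_{\rm on}\to\mathbb Em_v^2/\kappa$. ∎

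The constant $\kappa$ has a familiar meaning. The argument in (i) shows that $g=h-Ph$ has long-run variance $\mathbb E(\nabla h)^2-\mathbb Eg^2$ along a trajectory. Hence $\kappa-1$ is the largest ratio of long-run variance to variance, that is, the maximal integrated autocorrelation time. When $v$ lies in the span of the features, TD extracts no more from independent transitions than from one correlated trajectory. An optimal estimator extracts up to $\kappa$ times more.

### 4.2 Bounds for VRTD with balancing weights

Learning $h_*$ directly would require a table of $dD$ numbers. We instead store one scalar per state and use it to weight the samples.

To cover large state spaces, we allow any *control features* $\chi:\mathcal S\to\mathbb R^q$ with $\|\nabla\chi(Z)\|^2\le2$ almost surely. The default choice is $\chi(s)=e_s$. Given $\beta\in(0,1/4]$ and a batch $Z_1,\dots,Z_N$, define

$$u_0=0,\qquad w_i=1-u_{i-1}^\top\nabla\chi(Z_i),\qquad u_i=u_{i-1}+\beta w_i\nabla\chi(Z_i).\tag{7}$$

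For the default choice, each update changes at most two entries of $u$. The entry $u_i(x)/\beta$ is the weighted number of departures from $x$ minus the weighted number of arrivals. A transition that would increase the imbalance receives a smaller weight.

---

**Algorithm 1.** Balanced VRTD

**Input:** $\hat\theta_0$, number of epochs $K$, sizes $n\le N$, parameter $\beta$, control features $\chi$.

**For** $k=1,\dots,K$:

1. Set $\theta_{k,0}=\hat\theta_{k-1}$. Set $N_k=n$ if $k<K$, and $N_K=N$.
2. Draw $N_k$ fresh transitions, compute the weights (7), and accumulate
$$\hat g_k=\frac1{N_k}\sum_{i=1}^{N_k}w_i\{A(Z_i)\theta_{k,0}-b(Z_i)\}.$$
3. For $t=1,\dots,n$, draw a fresh transition $Z_{k,t}$ and set
$$\theta_{k,t}=\theta_{k,t-1}-\tfrac14\{A(Z_{k,t})(\theta_{k,t-1}-\theta_{k,0})+\hat g_k\}.$$
4. Set $\hat\theta_k=n^{-1}\sum_{t=0}^{n-1}\theta_{k,t}$.

**Output:** $\hat\theta_K$.

---

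With all weights equal to one, this is VRTD with plain averaging, as in [5]. The weights never see the rewards or the function being averaged. Nevertheless, they compete with the best control variable for every function.

**Proposition 1.** *Assume TD1. For every $F:\mathcal Z\to\mathbb R^d$, the average $\hat F=N^{-1}\sum_iw_iF(Z_i)$ is unbiased for $\mathbb EF$. For every $W\succeq0$ and all $c_1,\dots,c_q\in\mathbb R^d$,*

$$N\,\mathbb E\|\hat F-\mathbb EF\|_W^2\le\frac{\mathbb E\|F-\sum_jc_j\nabla\chi_j\|_W^2}{1-2\beta}+\frac{\sum_j\|c_j\|_W^2}{\beta N}.\tag{8}$$

*Proof.* By summing over the coordinates of $W^{1/2}F$, it suffices to treat a scalar $F$ and a coefficient vector $c\in\mathbb R^q$. Write $x_i=\nabla\chi(Z_i)$ and $F_i=F(Z_i)$.

For the analysis only, run the Widrow–Hoff regression of $F$ on $x$ through the batch *backwards*:

$$y_N=0,\qquad\xi_i=F_i-x_i^\top y_i,\qquad y_{i-1}=y_i+\beta\xi_ix_i.$$

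Then $F_i=\xi_i+\beta\sum_{j>i}\xi_j\,x_i^\top x_j$. Also, (7) says that $w_j+\beta\sum_{i<j}w_i\,x_i^\top x_j=1$. Exchanging the order of summation gives the exact identity

$$\sum_{i=1}^Nw_iF_i=\sum_{j=1}^N\xi_j.\tag{9}$$

The vector $y_j$ depends only on $Z_{j+1},\dots,Z_N$, and $\mathbb Ex_j=0$ by (2). Hence $\mathbb E[\xi_j\mid Z_{j+1},\dots,Z_N]=\mathbb EF$. This proves unbiasedness. It also shows that the $\xi_j$ are uncorrelated, so the variance of (9) is at most $\sum_j\mathbb E\xi_j^2$.

We bound this sum by the potential argument of [2]. Put $\delta_i=F_i-x_i^\top c$. Since $\|x_i\|^2\le2$,

$$\|y_{i-1}-c\|^2-\|y_i-c\|^2\le2\beta\xi_i(\delta_i-\xi_i)+2\beta^2\xi_i^2\le\beta\Big(\frac{\delta_i^2}{1-2\beta}-\xi_i^2\Big).$$

The last step uses $2\xi_i\delta_i\le(1-2\beta)\xi_i^2+\delta_i^2/(1-2\beta)$. Summation gives

$$\sum_i\xi_i^2\le\frac{\sum_i\delta_i^2}{1-2\beta}+\frac{\|c\|^2}\beta,$$

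and (8) follows by taking expectations. ∎

Let $R_\beta(N)$ be the minimum of the right side of (8) over $c_1,\dots,c_q$, for $F=f$ and $W=\Sigma_\psi$. From this definition,

$$\sqrt{R_\beta(n)/n}\le\frac Nn\sqrt{R_\beta(N)/N}\qquad\text{for }n\le N.\tag{10}$$

**Theorem 3.** *Assume TD1 and TD2. Let $N\ge n\ge256H/\lambda$ and $Y=H/\sqrt{\lambda n}$. Then Algorithm 1 satisfies*

$$\mathbb E^{1/2}\|\hat\theta_K-\theta_*\|_\psi^2\le\Big(1+\frac{31YN}n\Big)\sqrt{\frac{R_\beta(N)}N}+20\,Y\,2^{-K}\|\hat\theta_0-\theta_*\|_\psi.$$

*Proof.* Put $G=(\bar A+\bar A^\top)/2$ and $a=(1-\gamma)\lambda$, so that $\sqrt{an}\ge16$. For the batch of epoch $k$, define

$$\hat f_k=\frac1{N_k}\sum_iw_if(Z_i),\qquad\zeta_k=\Big(\frac1{N_k}\sum_iw_iA(Z_i)-\bar A\Big)(\theta_{k,0}-\theta_*).$$

Let $E_k=\mathbb E^{1/2}\|\hat\theta_k-\theta_*\|_G^2$ and $\rho_k=\mathbb E^{1/2}\|\hat f_k\|_G^2$.

As in [5, 10], introduce the target of the inner loop, $\theta'_k=\theta_{k,0}-\bar A^{-1}\hat g_k$. Substituting the definition of $\hat g_k$ gives

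$$\theta'_k-\theta_*=\hat f_k-\bar A^{-1}\zeta_k.$$

Apply Proposition 1 conditionally on $\theta_{k,0}$, with $F(z)=A(z)(\theta_{k,0}-\theta_*)$ and all $c_j=0$. Together with Lemma 2, this yields

$$\mathbb E^{1/2}\|\zeta_k\|^2\le\frac{2E_{k-1}}{\sqrt n},\qquad\mathbb E^{1/2}\|\theta'_k-\theta_{k,0}\|_G^2\le\tfrac98E_{k-1}+\rho_k.$$

Set $U_k=\bar A(\hat\theta_k-\theta'_k)-\zeta_k$. Lemma 1 now gives

$$\hat\theta_k-\theta_*=\hat f_k+\bar A^{-1}U_k,\qquad\mathbb E^{1/2}\|U_k\|^2\le\frac{7E_{k-1}+4\rho_k}{\sqrt n}.\tag{11}$$

Since $\|\bar A^{-1}y\|_G\le\|y\|/\sqrt a$, it follows that $E_k\le\frac12E_{k-1}+\frac54\rho_k$.

By Proposition 1, (10) and $G\preceq2\Sigma_\psi$, every $\rho_k$ is at most

$$\rho=\sqrt2\,\frac Nn\sqrt{R_\beta(N)/N}.$$

Thus $E_{K-1}\le2^{1-K}E_0+\frac52\rho$. Insert this into (11), and use $\|\bar A^{-1}y\|_\psi\le H\|y\|/\sqrt\lambda$ and $E_0\le\sqrt2\|\hat\theta_0-\theta_*\|_\psi$. We obtain

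$$\mathbb E^{1/2}\|\hat\theta_K-\theta_*-\hat f_K\|_\psi^2\le\frac{31YN}n\sqrt{\frac{R_\beta(N)}N}+20\,Y\,2^{-K}\|\hat\theta_0-\theta_*\|_\psi.\tag{12}$$

Finally, $\mathbb E\|\hat f_K\|_\psi^2\le R_\beta(N)/N$ by Proposition 1. ∎

For a total budget $T\ge2$, we choose

$$K=\lceil\log_2T\rceil,\qquad n=\lfloor T/(2K^2)\rfloor,\qquad N=T-(2K-1)n.\tag{13}$$

We have not optimised constants or logarithms.

**Corollary 1.** *Assume TD1 and TD2, use (13), and suppose that*

$$T\ge1024K^8H^2/\lambda.\tag{14}$$

*Then*

$$\mathbb E^{1/2}\|\hat\theta_K-\theta_*\|_\psi^2\le\Big(1+\frac{10}K\Big)\sqrt{\frac{R_\beta(T)}T}+\frac{\|\hat\theta_0-\theta_*\|_\psi}T.$$

*For $\chi(s)=e_s$ and $\beta=1/K$,*

$$R_\beta(T)\le\frac1{1-2/K}\min\Big\{R_\infty,\ R_{\rm on}+\frac KT\sum_{x\in\mathcal S}\|h_*(x)\|_\psi^2\Big\}.$$

*Proof.* Condition (14) implies $K\ge10$, $n\ge T/(4K^2)$ and $Y\le1/(16K^3)$. Theorem 3 therefore applies, with $31YN/n\le8/K$ and $20Y2^{-K}\le1/T$. Use $N\ge(1-1/K)T$ and (10) to replace $N$ by $T$. For the last claim, take $c_x=0$ or $c_x=h_*(x)$ in (8). ∎

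*Proof of Theorem 1(ii).* Use (13), $\hat\theta_0=0$, $\chi(s)=e_s$ and $\beta=1/K$. For large $T$, every $Q'$ in the neighbourhood has support containing that of $Q$, and satisfies TD1, TD2 and (14). The quantities $\lambda$, $\theta_*$ and $f$ computed under $Q'$ converge uniformly to those computed under $Q$.

The right side of (12) is therefore $o(T^{-1/2})$ uniformly in $Q'$. Apply (8) under $Q'$ with $c_x=h_*(x)$, where $h_*$ is computed under $Q$. Since $\beta\to0$ and $\beta N\to\infty$, the right side of (8) tends uniformly to $\operatorname{Tr}(W\Sigma_{\rm on})$. As $N/T\to1$, the claim follows. ∎

### 4.3 Dependence on the horizon

Features are often functions of one slowly changing quantity, such as a queue length or an inventory level. For such problems the gain can be a full power of the horizon.

**TD3.** *Rewards lie in $[0,1]$. There is a known map $x:\mathcal S\to[0,1]$ with $|x(s)-x(s')|\le\sqrt{1-\gamma}$ almost surely. The features are $\psi(s)=\varphi(x(s))$, where $\varphi$ is a known $L$-Lipschitz map from $[0,1]$ to the unit ball and $L>0$.*

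This is the scaling of a diffusion observed at time step $1-\gamma$. The chain need not be reversible, and $x(s)$ need not itself be Markov. Define

$$\Phi(s)=\int_0^{x(s)}\varphi(y)\varphi'(y)^\top dy,\qquad\chi(s)=\frac{\operatorname{vec}\Phi(s)}{L\sqrt{1-\gamma}},\qquad\Lambda=1+\frac{L^2}2.\tag{15}$$

These $d^2$ control features satisfy $\|\nabla\chi\|\le1$.

**Theorem 4.** *Assume TD1–TD3 and (14). Run Algorithm 1 with (13), (15), $\beta=1/4$ and $\hat\theta_0=0$. Then, for any number of states,*

$$\mathbb E\|\hat\theta_K-\theta_*\|_\psi^2\le\frac{54\Lambda^2}{\lambda^2}\cdot\frac{H^2}T.$$

*In contrast, for every $\gamma\ge1/2$ there is an instance satisfying TD1–TD3 with $L=1/2$, $\lambda\ge1/4$ and $R_\infty\ge c_0H^3$, where $c_0>0$ is an absolute constant.*

*Proof.* We have

$$\psi(s)\{\psi(s)-\psi(s')\}^\top-\nabla\Phi=\int_{x(s')}^{x(s)}\{\psi(s)-\varphi(y)\}\varphi'(y)^\top dy,$$

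and the right side has norm at most $L^2(1-\gamma)/2$. Since $A(z)=(1-\gamma)\psi(s)\psi(s)^\top+\gamma\psi(s)\{\psi(s)-\psi(s')\}^\top$, it follows that

$$\|A(Z)-\gamma\nabla\Phi(Z)\|\le(1-\gamma)\Lambda\quad\text{almost surely}.\tag{16}$$

By Lemma 2, $(1-\gamma)\|\theta_*\|_\psi^2\le\theta_*^\top\bar b\le\|\theta_*\|_\psi$. Hence $\|\theta_*\|_\psi\le H$ and $\|\theta_*\|\le H/\sqrt\lambda$.

Take $h(s)=-\gamma\bar A^{-1}\Phi(s)\theta_*$. By (16), Lemma 2 and $\lambda\le1$,

$$\|f-\nabla h\|_\psi\le\frac H{\sqrt\lambda}\Big(\frac\Lambda{\sqrt\lambda}+1\Big)\le\frac{2\Lambda H}\lambda.$$

Moreover, $h=\sum_{i,j}c_{ij}\chi_{ij}$ with $c_{ij}=-\gamma L\sqrt{1-\gamma}\,(\theta_*)_j\,\bar A^{-1}e_i$, and

$$\sum_{i,j}\|c_{ij}\|_\psi^2\le dL^2H^3/\lambda^2.$$

Now $\lambda\le1/d$, so (14) gives $T\ge dH^2$. Using also $2L^2\le\Lambda^2$, we get

$$R_{1/4}(T)\le\frac{8\Lambda^2H^2}{\lambda^2}+\frac{4dL^2H^3}{\lambda^2T}\le\frac{10\Lambda^2H^2}{\lambda^2}.$$

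Corollary 1 proves the upper bound, since $(2\sqrt{10}+1)^2<54$.

For the second claim, let $k=\lceil\sqrt H\rceil$. Take the simple random walk on $\{0,\dots,k\}$ that stays in place when a step would leave the range. Its stationary distribution is uniform. Set $x(s)=r(s)=s/k$ and $\varphi(x)=(1+x)/2$.

Then $\lambda\ge1/4$ and $\bar b\ge1/4$. Taking expectations in (16) gives $0<\bar A\le9/(8H)$, so $\theta_*\ge2H/9$. Also $\operatorname{Var}(\psi(s')\mid s)\ge1/(16k^2)\ge1/(64H)$. Therefore

$$\mathbb E\varepsilon^2\ge\gamma^2\theta_*^2\,\mathbb E\big[\psi(s)^2\operatorname{Var}(\psi(s')\mid s)\big]\ge\frac{\theta_*^2}{1024H},$$

and $R_\infty=\lambda\,\mathbb E\varepsilon^2/\bar A^2\ge c_0H^3$. ∎

**Remark.** Slow variation of the features alone is not enough. Consider the simple random walk on a cycle of $k=\lceil2\pi\sqrt H\rceil$ states. Put $\omega=2\pi/k$, $\psi(s)=(\cos\omega s,\sin\omega s)^\top$ and $r(s)=(1+\cos\omega s)/2$. Then $\Sigma_\psi=I/2$, $\bar A=(1-\gamma\cos\omega)I/2$ and $\bar b=(1/4,0)^\top$. The direction $\sigma=\pm1$ of the step is orthogonal to every $\nabla h$, so

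$$R_{\rm on}\ge\|\mathbb E[f\sigma]\|_\psi^2=\frac{\gamma^2\sin^2\omega}{8(1-\gamma\cos\omega)^4},$$

which is of order $H^3$ as $\gamma\to1$. Stationarity reveals nothing about circulation around a cycle.

### 4.4 The number of samples needed for a gain

The second term in the minimum in Corollary 1 contains a sum over all states. We show that this dependence on $D$ cannot be removed in general.

Let $P(s,s')=1/D$, $d=1$ and $\psi\equiv1$, with rewards

$$r(s,s')=\vartheta+g(s)-g(s').\tag{17}$$

Draw $\vartheta$ and the values $g(x)$, $x\in\mathcal S$, once, as independent standard Gaussians unknown to the learner. Each resulting instance has $\theta_*=H\vartheta$ and $f=H\nabla g$. Hence $R_{\rm on}=0$ on every instance, while the average of $R_\infty$ is $2H^2(1-1/D)$.

**Theorem 5.** *In the family (17), let $\mathbb E$ average over both the instance and the data. If $T\le D/3$, every estimator satisfies*

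$$\mathbb E(\hat\theta-\theta_*)^2\ge\Big(1-\frac{3T}D\Big)^2\frac{2H^2}{T+2}.$$

*For every $T$ satisfying (14), Algorithm 1 with (13), $\chi(s)=e_s$, $\beta=1/4$ and $\hat\theta_0=0$ satisfies*

$$\mathbb E(\hat\theta_K-\theta_*)^2\le34H^2D/T^2.$$

*Proof.* Taking $c_x=Hg(x)$ in (8) gives $R_{1/4}(T)\le4H^2\|g\|^2/T$. By Corollary 1, the risk on a fixed instance is at most $(32\|g\|^2+2\vartheta^2)H^2/T^2$. Averaging proves the upper bound.

For the lower bound, view the pairs $(s_t,s'_t)$ as the edges of a multigraph. It is independent of $(\vartheta,g)$. Let $B$ be its incidence matrix, with rows $(e_{s_t}-e_{s'_t})^\top$. Let $\mathcal F$ be the event that the multigraph is a forest when orientations are ignored.

On $\mathcal F$, the matrix $B$ has full row rank. Given the graph and $\vartheta$, the reward vector has law $\mathcal N(\vartheta\mathbf1,BB^\top)$. The posterior variance of $\vartheta$ is therefore $1/(1+\mathcal I)$, where $\mathcal I=\mathbf1^\top(BB^\top)^{-1}\mathbf1$. By Cauchy–Schwarz,

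$$H^{-2}\,\mathbb E(\hat\theta-\theta_*)^2\ge\mathbb E\frac{1_{\mathcal F}}{1+\mathcal I}\ge\frac{\mathbb P(\mathcal F)^2}{1+\mathbb E[\mathcal I1_{\mathcal F}]}.$$

With $\alpha=T/D$, Lemma 3 bounds the last expression below by

$$\frac{(1-3\alpha)^2}{(1-2\alpha)^2+T/2}\ge\frac{2(1-3\alpha)^2}{T+2}.\qquad∎$$

### 4.5 Examples

Both examples use tabular features and are computed exactly.

**The two-state benchmark.** The experiments in [5, 10] use two states with rewards $r=(1,-1)$ and switching probability $p=(1-\gamma)/\gamma$, where $\gamma\in(1/2,1)$. Here $v=Hr/3$ and $\kappa=1/p$, and every nonconstant function attains $\kappa$.

Put $\nu=(1/2,-1/2)^\top$. Then $\|y\|_\psi^2=(\mu^\top y)^2+(\nu^\top y)^2$, and (5) gives

$$\mu^\top f=\gamma Hm_v,\qquad\nu^\top f=\tfrac13\gamma H\,r(s)m_v.$$

By the proof of Theorem 2(iii), passing to $\Sigma_{\rm on}$ multiplies the variance of the first component by $p$. The second component is a symmetric function of $(s,s')$. Since $Q$ is symmetric, it is orthogonal to every $\nabla h$. Hence

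$$\frac{R_\infty}{R_{\rm on}}=\frac{1+1/9}{p+1/9}=\frac{10\gamma}{9-8\gamma}.$$

At $\gamma=0.999$, one of the values used in [5], the accepted benchmark is more than $9.9$ times the true optimum.

**An unbounded ratio at fixed discount.** Join two directed loops, with $\ell\ge2$ and $\ell+1$ edges, at one common state. There the chain chooses either loop with probability $1/2$, and elsewhere it moves deterministically. This chain is aperiodic and has $D=2\ell$ states. Give reward $1$ to the interior states of the first loop and $0$ to all other states.

All edges are equally likely. By (5), $f$ equals $\pm f_0$ on the two edges leaving the common state, for some vector $f_0\ne0$, and vanishes elsewhere. The functions $\nabla h$ are exactly those that sum to zero around each loop. Thus $f-\nabla h_*$ equals $f_0/\ell$ on one loop and $-f_0/(\ell+1)$ on the other. For every $\gamma$,

$$\Sigma_{\rm on}=\frac12\Big(\frac1\ell+\frac1{\ell+1}\Big)\Sigma_\infty\preceq\frac2D\,\Sigma_\infty.$$

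TD learns the branching probability only from transitions leaving the common state. Under stationarity, every observation is informative about it.

## 5 Conclusion

In the on-policy i.i.d. model on a finite irreducible chain, the optimal covariance is $\Sigma_{\rm on}$, and the limiting covariance of TD can exceed it by an arbitrarily large factor. One scalar recursion added to VRTD closes the gap without any knowledge of the instance. Under TD3, the same recursion reduces the dependence on the horizon from $H^3$ to $H^2$.

These results rely on the transitions being independent and exactly stationary. Along one trajectory the control variables (2) telescope, so subtracting them has no first-order effect. Our lower bounds also treat the data as triples $(s,r,s')$, and further gains may be possible when actions are recorded and the policy is known. Approximately stationary data and collections of short trajectories are natural next cases.

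## References

[1] J. Bhandari, D. Russo, R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

[2] N. Cesa-Bianchi, P. M. Long, M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7, 1996.

[3] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. *ICML*, 2018.

[4] S. G. Henderson. *Variance Reduction via an Approximating Markov Process*. PhD thesis, Stanford University, 1997.

[5] M. Horbach. *Optimality of Temporal Difference Learning for Policy Evaluation in Reinforcement Learning*. Bachelor's thesis, HSE University, 2025.

[6] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright, M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science* 3, 2021.

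[7] Z. Kobeissi, F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960.

[8] Z. Kobeissi, É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.

[9] C. Lakshminarayanan, C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.

[10] T. Li, G. Lan, A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM Journal on Mathematics of Data Science* 5, 2023.

[11] G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001.

[12] R. Liu, A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

[13] H.-R. Pan, B. Schölkopf. On the variance of temporal difference learning and its reduction using control variates. arXiv:2606.20357, 2026.

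[14] H. Peng, A. Schick. Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. *Journal of Multivariate Analysis* 95, 2005.

[15] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30, 1992.

[16] F. Portier, J. Segers. Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability* 56, 2019.

[17] S. Samsonov, D. Tiapkin, A. Naumov, E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*, 2024.

[18] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning* 3, 1988.

[19] J. N. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42, 1997.

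[20] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Technical proof for the inner loop

Recall that $G=(\bar A+\bar A^\top)/2$ and $a=(1-\gamma)\lambda$.

**Lemma 1.** *Assume TD1, TD2 and $an\ge256$. Conditionally on $\theta_{k,0}$ and $\hat g_k$,*

$$\mathbb E^{1/2}\|\bar A(\hat\theta_k-\theta'_k)\|^2\le\frac{4\|\theta'_k-\theta_{k,0}\|_G}{\sqrt n}.$$

*Proof.* Put $\Delta=\theta'_k-\theta_{k,0}$, $x_t=\theta_{k,t}-\theta'_k$ and $A_t=A(Z_{k,t})$. Then $x_0=-\Delta$ and

$$x_t=x_{t-1}-\tfrac14\{A_tx_{t-1}+(A_t-\bar A)\Delta\}.$$

By Lemma 2, the conditional second moment of the expression in braces is at most $4\|x_{t-1}\|_G^2+4\|\Delta\|_G^2$. Therefore

$$\mathbb E\|x_t\|^2\le\mathbb E\|x_{t-1}\|^2-\tfrac14\mathbb E\|x_{t-1}\|_G^2+\tfrac14\|\Delta\|_G^2.$$

Since $G\succeq aI$, induction and summation give, respectively,

$$\mathbb E\|x_t\|^2\le\frac{\|\Delta\|_G^2}a,\qquad\sum_{t=0}^{n-1}\mathbb E\|x_t\|_G^2\le\Big(n+\frac4a\Big)\|\Delta\|_G^2.$$

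Averaging the recursion yields

$$\bar A(\hat\theta_k-\theta'_k)=\frac{4(x_0-x_n)}n-\frac1n\sum_{t=1}^n(A_t-\bar A)(x_{t-1}+\Delta).$$

The first term has $L^2$ norm at most $8\|\Delta\|_G/(n\sqrt a)\le\|\Delta\|_G/(2\sqrt n)$. The second is an average of martingale differences, so its second moment is at most

$$\frac2{n^2}\sum_{t=1}^n\mathbb E\|x_{t-1}+\Delta\|_G^2\le\frac4n\Big(2+\frac4{an}\Big)\|\Delta\|_G^2\le\frac{9\|\Delta\|_G^2}n.$$

Minkowski's inequality completes the proof. ∎

## B Auxiliary results

The first lemma collects standard consequences of stationarity. The same computation underlies the universal step size of [9].

**Lemma 2.** *Assume TD1 and TD2. Then $aI\preceq(1-\gamma)\Sigma_\psi\preceq G\preceq2\Sigma_\psi$, and for all $x,y\in\mathbb R^d$,*

$$\mathbb E\|A(Z)x\|^2\le2\|x\|_G^2,\qquad\|\bar A^{-1}y\|_G\le\frac{\|y\|}{\sqrt a},\qquad\|\bar A^{-1}y\|_\psi\le\frac{H\|y\|}{\sqrt\lambda}.$$

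*Proof.* Let $V=\psi(s)^\top x$ and $V'=\psi(s')^\top x$. By stationarity, $\mathbb EV^2=\mathbb EV'^2=\|x\|_\psi^2$. Since $\|x\|_G^2=\mathbb EV^2-\gamma\mathbb E[VV']$, the matrix inequalities follow from Cauchy–Schwarz. Next,

$$\mathbb E\|A(Z)x\|^2\le\mathbb E(V-\gamma V')^2=2\|x\|_G^2-(1-\gamma^2)\|x\|_\psi^2.$$

For $x=\bar A^{-1}y$, we have $\|x\|_G^2=x^\top y\le\|x\|_G\|y\|/\sqrt a$. The last bound follows from $\|x\|_\psi\le\sqrt H\|x\|_G$. ∎

**Lemma 3.** *In the proof of Theorem 5, if $\alpha=T/D\le1/3$, then*

$$\mathbb P(\mathcal F)\ge\frac{1-3\alpha}{1-2\alpha},\qquad\mathbb E[\mathcal I1_{\mathcal F}]\le\frac T{2(1-2\alpha)^2}.$$

*Proof.* A given observation joins a given pair of distinct states with probability $2/D^2$. The expected number of cycles of length $\ell\ge3$ is at most

$$\frac{D^\ell}{2\ell}\,T^\ell\Big(\frac2{D^2}\Big)^\ell=\frac{(2\alpha)^\ell}{2\ell}.$$

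The same bound holds for $\ell=1,2$, since the expected numbers of self-loops and of pairs of parallel edges are at most $\alpha$ and $\alpha^2$. Summing over $\ell$ gives $\mathbb P(\mathcal F^c)\le\alpha/(1-2\alpha)$.

On $\mathcal F$, we have $\mathcal I=\min\{\|y\|^2:By=\mathbf1\}$. The minimiser has mean zero on each connected component $C$. Hence

$$\mathcal I=\sum_C\frac1{|C|}\sum_{\{x,x'\}\subset C}(y(x)-y(x'))^2.$$

Here $y(x)-y(x')$ is the signed length of the unique path from $x$ to $x'$, that is, its number of forward edges minus its number of backward edges. Only components with $|C|\ge2$ contribute. So $\mathcal I1_{\mathcal F}$ is at most half the sum of the squared signed lengths of all self-avoiding paths in the multigraph.

The expected number of such paths with $\ell$ edges is at most $\frac12D^{\ell+1}T^\ell(2/D^2)^\ell$. Given that a path is present, its edge orientations are independent and uniform, so its squared signed length has mean $\ell$. Therefore

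$$\mathbb E[\mathcal I1_{\mathcal F}]\le\frac D4\sum_{\ell\ge1}\ell(2\alpha)^\ell=\frac T{2(1-2\alpha)^2}.\qquad∎$$
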